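# The price of projection in stochastic approximation for streaming data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a stream of mini-batches, Polyak-Ruppert averaging attains the Cramér-Rao bound $\Lambda/N$ up to a dimension-free remainder. For the projected algorithm, the known remainder explodes as the minimizer approaches the boundary of the constraint set. We show that no algorithm with feasible gradient queries can avoid a loss. Uniformly over dimensions and over convex sets containing the unconstrained minimizer, the optimal leading term is exactly $K\Lambda/N$, where $K=(\kappa+1)^2/(4\kappa)$ is the Kantorovich constant of the condition number $\kappa$. A recursion with three gradients per mini-batch attains this constant, and one gradient suffices for the cumulative error. With one gradient per mini-batch, the loss persists up to distance of order $N^{-1/2}$ from the boundary, and this scale is sharp. For growing mini-batches, the full loss occurs on the unit $\ell_1$-ball, with a minimizer of $\ell_1$-norm at most $1/2$.

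## 1. Introduction

Many learning systems receive their data as a stream of mini-batches whose sizes they do not control. The parameter is updated by stochastic gradient steps, and the iterates are averaged [19, 20]. Building on Bach and Moulines [1], Godichon-Baggioni, Werge and Wintenberger [11] proved that after $N_t$ observations this average has mean squared error at most $\Lambda/N_t+o(1/N_t)$. Here $\Lambda/N_t$ is the Cramér-Rao bound, and the remainder does not depend on the dimension. Other bounds for unconstrained problems can be found in [9, 13, 17].

The parameter is often confined to a convex set $\Theta$, with gradients available only on $\Theta$. The projected algorithm is also treated in [11], when $\Theta$ contains the unconstrained minimizer $\theta^*$. Such a constraint is correct prior information, so one might expect it to be harmless. Yet their result requires bounded stochastic gradients and a positive distance $D_\theta$ from $\theta^*$ to the boundary, and its remainder grows like $D_\theta^{-2}$. We ask how much of this can be removed, by any algorithm.

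**Contributions.** Suppose the spectrum of the Hessian at $\theta^*$ lies in $[\mu,L]$, and put
$$K=\frac{(\mu+L)^2}{4\mu L}.$$

1. No feasible gradient algorithm has a leading term below $K\Lambda/N_t$ uniformly in $\Theta$ and in the dimension (Theorem 1). On the same problems, the unprojected average attains $\Lambda/N_t$.
2. The constant $K$ is attained on every closed convex set, without bounded gradients and without any condition on $D_\theta$ (Theorems 2 and 3).
3. If $D_\theta\ge D$, a retuned projected average has root mean squared error at most $\sqrt{\Lambda/N_t}+CD^{-1/3}N_t^{-2/3}$. No algorithm using one gradient per mini-batch can improve the exponent $1/3$ (Theorem 4 and Corollary 2).

**Organization.** Section 2 describes the problem and the class of algorithms. Section 3 defines the recursions that we analyze. Section 4 states the bounds, and Section 5 applies the lower bound to two common constraints. Section 6 lists what remains open. The proofs are in the appendices.

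## 2. Problem formulation

Let $F(\theta)=\mathbb E[f(\theta)]$ and let $\Theta\subseteq\mathbb R^d$ be closed and convex. As in [11], the minimizer satisfies
$$\theta^*\in\Theta,\qquad \nabla F(\theta^*)=0 .$$
We write $H=\nabla^2F(\theta^*)$ and $D_\theta=\operatorname{dist}(\theta^*,\partial\Theta)\in[0,\infty]$. The Euclidean norm is $|\cdot|$, the Euclidean projection is $\mathcal P_\Theta$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

**Assumption 1** (convexity and smoothness towards $\theta^*$). There are $0<\mu\le L$ such that, for $\theta\in\Theta$,
$$\langle\nabla F(\theta),\theta-\theta^*\rangle\ge\mu|\theta-\theta^*|^2,\qquad |\nabla F(\theta)|\le L|\theta-\theta^*|.$$

**Assumption 2** (Hessian). We have $\mu I\preceq H\preceq LI$, and $|\nabla F(\theta)-H(\theta-\theta^*)|\le L'|\theta-\theta^*|^2$ for $\theta\in\Theta$.

**Streaming framework and notation.** In round $t$, a deterministic number $n_t\ge1$ of new independent copies $f_{t,1},\dots,f_{t,n_t}$ of $f$ arrive. We put $f_t=n_t^{-1}\sum_if_{t,i}$ and $N_t=n_1+\dots+n_t$, with $N_0=0$. A starting point $\theta_0\in\Theta$ with $|\theta_0-\theta^*|\le R$ is given. The Cramér-Rao constant is
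$$\Lambda=\operatorname{Tr}(H^{-1}\Sigma H^{-1}),\qquad \Sigma=\operatorname{Cov}(\nabla f(\theta^*)).$$

**Feasible algorithms.** A *feasible algorithm with $m$ queries* knows $\Theta$, $\theta_0$, $(n_t)$ and the constants in the assumptions. In round $t$ it requests at most $m$ vectors $\nabla f_s(\theta)$, with $s\le t$ and $\theta\in\Theta$ chosen adaptively and possibly at random. It then returns an estimate $\theta_t^{\mathcal A}\in\mathbb R^d$. Memory and computation are unrestricted.

The algorithm is *single-query* if it makes one request per round, with $s=t$. The projected algorithms of [11] are of this kind. Access to individual gradients corresponds to $n_t=1$.

## 3. Projected stochastic streaming gradient algorithms

The projected stochastic streaming gradient algorithm of [11] and its average are
$$\textbf{(PSSG)}\qquad \theta_t=\mathcal P_\Theta\big(\theta_{t-1}-\gamma_t\nabla f_t(\theta_{t-1})\big),$$
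$$\textbf{(APSSG)}\qquad \bar\theta_t=\frac1{N_t}\sum_{s=1}^tn_s\theta_{s-1}.$$

Projection prevents the average gradient $\bar g_t=N_t^{-1}\sum_{s\le t}n_s\nabla f_s(\theta_{s-1})$ from telescoping. The pair $(\bar\theta_t,\bar g_t)$ is nevertheless a good control variate. Alongside PSSG, we run the corrected sequence
$$\textbf{(CSSG)}\qquad \hat\theta_t=\mathcal P_\Theta\Big(\hat\theta_{t-1}-\gamma_t\big[\nabla f_t(\hat\theta_{t-1})-\nabla f_t(\bar\theta_{t-1})+\bar g_{t-1}\big]\Big),$$
with $\hat\theta_0=\bar\theta_0=\theta_0$ and $\bar g_0=0$. In total, this stores four vectors and queries the current mini-batch at three points of $\Theta$.

Our last algorithm is a single-query form of dual averaging. Let $A_t=\sqrt{1+N_t}$, $c=1/\mu+1/L$ and $z_0=\tilde\theta_0=\theta_0$, and set
$$\textbf{(DSSG)}\qquad z_t=\frac{A_{t-1}}{A_t}z_{t-1}+\Big(1-\frac{A_{t-1}}{A_t}\Big)\big(\tilde\theta_{t-1}-c\nabla f_t(\tilde\theta_{t-1})\big),\qquad \tilde\theta_t=\mathcal P_\Theta(z_t).$$

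## 4. Non-asymptotic convergence analysis

We make two assumptions about the stream. The second is needed only for the upper bounds.

**Assumption 3** (stochastic gradients). For $\theta\in\Theta$,
$$\mathbb E\nabla f(\theta)=\nabla F(\theta),\qquad \|\nabla f(\theta)-\nabla f(\theta^*)\|_4\le C_f|\theta-\theta^*|,\qquad \|\nabla f(\theta^*)\|_4\le\sigma .$$

**Assumption 4** (mini-batches). We have $n_t\le C_n\sqrt{N_t}$ for all $t\ge1$.

Given a tuning parameter $D\in(0,1]$, our learning rate is
$$\gamma_t=\frac{n_t}{M_t},\qquad M_t=M_0+\frac\mu8\min\{N_t,(N_t/D)^{2/3}\}.\tag{1}$$
Let $\gamma_*=\mu/(4L^2+256C_f^2)$. We fix $M_0\ge1$ so large that $C_n\sqrt N\le\gamma_*(M_0+\mu N^{2/3}/8)$ for all $N\ge1$. This ensures $\gamma_t\le\gamma_*$.

Throughout, $C$ denotes a constant depending only on $\mu,L,L',C_f,\sigma,R,C_n$ and $M_0$. It never depends on $d$, $\Theta$, $D$ or $t$.

**Discussion of the assumptions.** Assumptions 1–3 are those used in [11] for averaging, without the bounded-gradient and interior conditions. The bounds on $H$ follow from Assumption 1 if $\theta^*$ is interior, and we impose them otherwise. Assumption 4 covers the schedules $n_t=\lceil C_\rho t^\rho\rceil$, $|\rho|<1$, of [11]. For these schedules, (1) with $D=1$ has the order $n_t^{1/3}t^{-2/3}$ recommended there.

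### 4.1. A lower bound for feasible algorithms

We call $\Theta$ *$(k,R,D)$-flat* if there are orthogonal $k$-dimensional subspaces $V$ and $W$ such that
$$\theta_0+\{v\in V:|v|\le R\}\subseteq\Theta,\qquad |\mathcal P_W(\theta-\theta_0)|\le D\quad\text{for all }\theta\in\Theta .$$

**Theorem 1** (lower bound). *Let $0<\mu\le L$, $\Lambda,R>0$, $D\ge0$ and $\varepsilon\in(0,1]$. Let $m,t\ge1$, and suppose that $\Theta$ is $(k,R,D)$-flat with*
$$k\ge(1+1/\varepsilon)\big((m+1)t+3\big).$$
*There is a family of quadratic problems with additive Gaussian noise, indexed by $U\in O(k)$, with the following properties.*

*(a) Each problem has $\theta_U^*\in\Theta$, $|\theta_0-\theta^*_U|=R$ and Cramér-Rao constant $\Lambda$. It satisfies Assumptions 1–3 on all of $\mathbb R^d$, with $L'=0$, $C_f=L$ and $\sigma=2L\sqrt\Lambda$.*

*(b) Take any mini-batch sizes and any feasible algorithm with $m$ queries. Suppose that $D=0$ or that the algorithm is single-query. Then, for $0\le s\le t$ and $h_s=D\sqrt{N_s/\Lambda}$,*
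$$\int\mathbb E_U|\theta_s^{\mathcal A}-\theta_U^*|^2\,dU\ \ge\ \frac{K\Lambda}{N_s+K\Lambda/R^2}\,\exp\big(-2\varepsilon-3h_s-2h_s^2\big),\tag{2}$$
*where $dU$ is the Haar probability measure.*

**Sketch of proof.** The Hessian couples $V$ and $W$ through $U$. The $W$-component of the gradient contains the information needed to reduce the error from $K\Lambda/N_t$ to $\Lambda/N_t$. Using it requires multiplication by $U^\top$, which the oracle performs only on displacements along $W$. These displacements are excluded by the constraint.

**Related work.** The efficient covariance for a fixed constrained problem was identified by Duchi and Ruan [6]. Davis, Drusvyatskiy and Jiang [4] showed that projected averaging attains it under active-manifold conditions, and Khamaru [16] gave non-asymptotic instance-dependent guarantees. The lower bound of [6] uses tilted problems, which need not satisfy $\nabla F(\theta^*)=0$, and applies to all estimators. Theorem 1 cannot be obtained in that way, because an infeasible algorithm attains $\Lambda/N_t$ on our entire family (Theorem 4 with $\Theta=\mathbb R^d$).

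The closest precedent for our proof is the theorem of Dereziński, Epperly and Meyer [5] that solving an orthogonal linear system without access to the transpose takes linearly many matrix-vector products. We use their hidden Haar matrix approach. In our setting the matrix is positive definite, the constraint is what hides the transpose, and each mini-batch leaks a noisy transposed product. Measuring this leak precisely gives the constant $K$.

**Bounded gradients do not help.** The noise in Theorem 1 is a linear function of $\eta\sim\mathcal N(0,K\Lambda I_k/k)$. Conditioning on $|\eta|^2\le2K\Lambda$ bounds the gradients on bounded sets and does not increase $\Lambda$ or $\sigma$. By the chi-square Chernoff bound, it changes the law of the data by at most $N_te^{-k/8}$ in total variation. Estimates may be taken within distance $R$ of $\theta_0$, so (2) loses at most $4R^2N_te^{-k/8}$.

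### 4.2. Attaining the lower bound

**Theorem 2** (CSSG). *Suppose Assumptions 1–4 hold, and use (1) with $D=1$. Then, for every closed convex $\Theta$ and all $t\ge1$,*
$$\|\hat\theta_t-\theta^*\|_2\le\min\left\{\sqrt{\frac{K\Lambda}{N_t}},\ \sqrt{\frac\Lambda{N_t}}+\frac{C}{D_\theta N_t}\right\}+\frac C{N_t^{2/3}}.$$

For a stream it is also natural to charge each observation with the error of the estimate in use when it arrives. One query per round is enough for this criterion.

**Theorem 3** (DSSG). *Suppose Assumptions 1–4 hold. Then, for every closed convex $\Theta$ and all $t\ge1$,*
$$\sum_{s=1}^tn_s\,\mathbb E|\tilde\theta_{s-1}-\theta^*|^2\le K\Lambda\log(1+N_t)+C\sqrt{\log(1+N_t)}.$$

**Sketch of proof.** CSSG tracks the projection onto $\Theta$, in the metric $H$, of the efficient linearized estimator. By Kantorovich's inequality, this projection increases the Euclidean distance to $\theta^*$ by a factor of at most $\sqrt K$. For DSSG we measure $z_t-\theta^*$ in the metric $(cH-I)^{-1}$, in which the contribution of the projection has a favorable sign.

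**Related work.** Projections in the metric $H$ describe the limits of constrained M-estimators [10]. The Kantorovich constant [15] is also the classical worst-case inefficiency of ordinary least squares for one coefficient [2]. The correction in CSSG follows the variance reduction idea of [8, 14, 17]. Dual averaging is due to Nesterov [18], and Flammarion and Bach [7] analyzed it on quadratics with an inverse-Hessian metric.

Fix the constants, with $C_f\ge L$ and $\sigma\ge2L\sqrt\Lambda$. Let $\mathcal C$ be the class of all problems $(d,\Theta,\theta_0,f)$ from Section 2 that satisfy Assumptions 1–3 and have Cramér-Rao constant at most $\Lambda$.

**Corollary 1** (exact price of projection). *Suppose Assumption 4 holds, and take infima over feasible algorithms with $m$ queries. Then*
$$\lim_{t\to\infty}N_t\inf_{\mathcal A}\sup_{\mathcal C}\mathbb E|\theta_t^{\mathcal A}-\theta^*|^2=K\Lambda\qquad(m\ge3),$$
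$$\lim_{t\to\infty}\frac1{\log N_t}\inf_{\mathcal A}\sup_{\mathcal C}\sum_{s=1}^tn_s\mathbb E|\theta_{s-1}^{\mathcal A}-\theta^*|^2=K\Lambda\qquad(m\ge1).$$

### 4.3. Polyak-Ruppert averaging near the boundary

With its recommended tuning, [11, Theorem 3] has a remainder of order $D_\theta^{-2}N_t^{-2/3}$ in root mean squared error. This is negligible only when $N_t\gg D_\theta^{-12}$. The correct threshold is $D_\theta^{-2}$.

**Theorem 4** (APSSG). *Suppose Assumptions 1–4 hold, and use (1) with $0<D\le\min\{1,D_\theta\}$. Then, for all $t\ge1$,*
$$\|\bar\theta_t-\theta^*\|_2\le\sqrt{\frac\Lambda{N_t}}+\frac C{D^{1/3}N_t^{2/3}}.\tag{3}$$

The proof controls the accumulated projection steps by an interior ball, as Tanaka [21] did for reflected diffusions.

Let $\mathcal R_t(D)$ be the minimax mean squared error in round $t$ of single-query feasible algorithms, over the problems in $\mathcal C$ with $D_\theta\ge D$.

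**Corollary 2** (width of the boundary layer). *Suppose Assumption 4 holds, and let $D_t\in(0,1]$. Then*
$$N_tD_t^2\to\infty\ \Longrightarrow\ \limsup_t N_t\mathcal R_t(D_t)\le\Lambda,$$
$$N_tD_t^2\to0\ \Longrightarrow\ \liminf_t N_t\mathcal R_t(D_t)\ge K\Lambda.$$
*If $\mu<L$, no single-query feasible algorithm satisfies (3) on these classes with $D^{1/3}$ replaced by $D^\alpha$ for some $\alpha<1/3$, even if it knows $D$.*

## 5. Examples

Let $n_t=\lceil C_\rho t^\rho\rceil$ with $\rho\in(0,1)$, so that $N_t/t\to\infty$. For scale, $L/\mu=100$ gives $K\approx25.5$.

### 5.1. Linear equality constraints

The subspace $\Theta=\mathbb R^k\times\{0\}\subset\mathbb R^{2k}$ is $(k,R,0)$-flat. For any fixed $m$, Theorem 1 gives an error of at least $(1-o(1))K\Lambda/N_t$ as soon as $k/t\to\infty$.

**Discussion.** The dimension need only be large compared with the number of mini-batches. The full loss therefore occurs even when $d=o(N_t)$. In fixed dimension, one could instead use the additional equations in $\nabla F(\theta^*)=0$ through the generalized method of moments [12].

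### 5.2. The $\ell_1$-ball

Let $\Theta$ be the unit $\ell_1$-ball of $\mathbb R^d$, let $\theta_0=0$, and suppose $d/(tN_t)\to\infty$. Choose $k$ with $k/t\to\infty$, slowly enough that $k/N_t\to0$ and $kN_t/d\to0$. Put $b=\lfloor d/k\rfloor-1$.

Let $V$ be spanned by the first $k$ coordinates. Let $W$ be spanned by the indicator vectors of $k$ further disjoint blocks of $b$ coordinates. Every vertex of $\Theta$ has a projection on $W$ of length at most $b^{-1/2}$. Hence $\Theta$ is $(k,R,b^{-1/2})$-flat with $R=1/(2\sqrt k)$.

In (2) we now have $h_t\to0$ and $R^{-2}=o(N_t)$, and we may let $\varepsilon\to0$. Every single-query feasible algorithm thus has error at least $(1-o(1))K\Lambda/N_t$ on a problem whose minimizer has $\ell_1$-norm at most $1/2$.

**Discussion.** The constraint is slack by a factor of two. Running the unprojected average and projecting only its output gives an error of at most $(1+o(1))\Lambda/N_t$ on the same problems.

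## 6. Conclusions

The Cramér-Rao guarantee of [11] for projected averaging cannot be made uniform over convex constraints. The best uniform guarantee is larger by exactly the Kantorovich constant. For single-query algorithms, the original guarantee is recovered once the minimizer is much farther than $N_t^{-1/2}$ from the boundary.

**Future perspectives.** At a fixed round, our lower bound holds for every number of queries, but our matching algorithm uses three. We do not know whether one or two suffice. The lower bound also concerns gradient information in dimension at least proportional to $t$. It does not cover Hessian queries or asymptotics in fixed dimension.

## Appendix A. Proofs

The three auxiliary propositions used below are proved in Appendix B.

### A.1. Proofs for Section 4.1

**Proof of Theorem 1.**

*Step 1: the family.* Use orthonormal coordinates $\theta-\theta_0=(x,y,z)\in V\times W\times(V+W)^\perp$. Put $a=2\mu L/(\mu+L)$ and $\tau=\sqrt{K-1}$, and fix $w\in\mathbb R^k$ with $|w|=R$. Define
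$$H_U=a\begin{pmatrix}I&\tau U^\top\\ \tau U&(2K-1)I\end{pmatrix}\oplus\mu I,\qquad \theta_U^*=\theta_0+(U^\top w,0,0),$$
$$f(\theta)=\tfrac12\langle\theta-\theta_U^*,H_U(\theta-\theta_U^*)\rangle+\langle\xi,\theta\rangle,\qquad \xi=a(U^\top\eta,2\tau\eta,0),$$
where $\eta\sim\mathcal N(0,K\Lambda I_k/k)$.

The first block of $H_U$ is orthogonally equivalent to $k$ copies of a $2\times2$ matrix with trace $2Ka=\mu+L$ and determinant $Ka^2=\mu L$. Its eigenvalues are therefore $\mu$ and $L$. Direct multiplication gives $H_U^{-1}\xi=K^{-1}(U^\top\eta,\tau\eta,0)$, whose squared norm is $|\eta|^2/K$. The Cramér-Rao constant is thus $\Lambda$, and $\|\xi\|_4\le3^{1/4}L\sqrt\Lambda$. This proves (a).

*Step 2: revealing more information.* Draw $U$ from the Haar measure, independently of the variables $\eta$. Let $\eta_s$ be their mean in mini-batch $s$. Its covariance is $\nu_sI$, with $\nu_s=K\Lambda/(kn_s)$. We have
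$$\nabla f_s(\theta)=\Big(a(x-U^\top q),\ a\tau(Ux-w+2\eta_s)+a(2K-1)y,\ \mu z\Big),\qquad q=w-\tau y-\eta_s.\tag{4}$$

We first reveal the algorithm's random seed. In round $s$ we reveal, in this order:

- the vector $\eta_s$;
- the vector $U^\top q_s$, where $q_s=w-\tau y_s-\eta_s$;
- the vector $Ux$ for each query of the round.

If $D=0$, all queries have $y=0$, and we take $y_s=0$. Otherwise $y_s$ is the $W$-component of the single query, which is determined before $\eta_s$ is revealed. In both cases $|y_s|\le D$, and (4) shows that the revealed information determines all answers to the algorithm.

At any stage, let $S$ be the span of the vectors $q_s$ and $Ux$ processed so far. Put
$$\Delta=\operatorname{dist}(w,S),\qquad J=\Delta^{-2},\qquad j=\dim S^\perp .$$
Then $j-3\ge\ell:=k-(m+1)t-3$. The condition on $k$ gives $(m+1)t/\ell\le\varepsilon$ and $k/\ell\le1+\varepsilon$.

By Proposition 1, $U^\top w$ is conditionally uniform on a sphere of radius $\Delta$ with known center. Its conditional variance is $\Delta^2$. Let $J_s$ be the value of $J$ after round $s$, so that $J_0=R^{-2}$. With expectations now including $U$, Jensen's inequality gives
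$$\mathbb E|\theta_s^{\mathcal A}-\theta_U^*|^2\ge\mathbb E[1/J_s]\ge1/\mathbb EJ_s.\tag{5}$$

*Step 3: growth of $J$.* Suppose that $v\notin S$ is added to $S$. Write $\mathcal P_{S^\perp}v=v_\parallel e+v_\perp$, where $e=\mathcal P_{S^\perp}w/\Delta$ and $v_\perp\perp e$. The new squared distance is $\Delta^2|v_\perp|^2/(v_\parallel^2+|v_\perp|^2)$. The new value of $J$ is therefore
$$J'=J\big(1+v_\parallel^2/|v_\perp|^2\big).$$
In both cases below, $v_\perp\ne0$ almost surely, so $J$ stays finite.

If $v=Ux$, Proposition 1 shows that either $v\in S$ or $\mathcal P_{S^\perp}v$ has a uniformly distributed direction. Since $\mathbb E[1/\chi^2_{j-1}]=1/(j-3)$, the conditional mean of $J'$ is at most $(1+1/\ell)J$.

If $v=q_s$, condition on the information preceding $\eta_s$. Then $v_\parallel$ and $v_\perp$ are independent and Gaussian. A noncentral chi-square variable stochastically dominates the central one, so
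$$\mathbb Ev_\parallel^2\le(\Delta+\tau D)^2+\nu_s,\qquad \mathbb E|v_\perp|^{-2}\le\frac1{\nu_s\ell}.$$
With $\beta=(1+\varepsilon)/(K\Lambda)$, the conditional mean of $J'$ is thus at most
$$(1+1/\ell)J+\beta n_s\big(1+\tau D\sqrt J\big)^2 .$$

For any $u>0$ we have $(1+\tau D\sqrt J)^2\le1+u+(1+1/u)\tau^2D^2J$. Iterating over at most $(m+1)t$ additions yields
$$\mathbb EJ_s\le\exp\big(\varepsilon+(1+1/u)\tau^2D^2\beta N_s\big)\big(R^{-2}+(1+u)\beta N_s\big).$$
Note that $\tau^2D^2\beta N_s\le2h_s^2$. Take $u=h_s$, or let $u\downarrow0$ if $h_s=0$. Then
$$\mathbb EJ_s\le\exp\big(2\varepsilon+3h_s+2h_s^2\big)\Big(R^{-2}+\frac{N_s}{K\Lambda}\Big).$$
Together with (5), this proves (2). ∎

### A.2. Proofs for Section 4.2

Let $\mathcal F_t$ be generated by the first $t$ mini-batches. Write
$$\xi_t=\nabla f_t(\theta^*),\qquad \zeta_t(\theta)=\nabla f_t(\theta)-\nabla F(\theta)-\xi_t,\qquad r(\theta)=\nabla F(\theta)-H(\theta-\theta^*),$$
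and $\bar\xi_t=N_t^{-1}\sum_{s\le t}n_s\xi_s$, with $\bar\xi_0=0$. For $\mathcal F_{t-1}$-measurable $\theta\in\Theta$, both $\xi_t$ and $\zeta_t(\theta)$ are conditionally centered. Proposition 2 gives
$$\|\xi_t\|_4\le\frac{2\sigma}{\sqrt{n_t}},\qquad \|\bar\xi_t\|_4\le\frac{2\sigma}{\sqrt{N_t}},\qquad \|\zeta_t(\theta)\|_4\le\frac{4C_f\|\theta-\theta^*\|_4}{\sqrt{n_t}}.\tag{6}$$

The minimum in (1) is a 1-Lipschitz function of $N_t$. Hence
$$M_t-M_{t-1}\le\mu n_t/8,\qquad M_{t-1}\ge(1-\mu\gamma_t/8)M_t\ge M_t/2.\tag{7}$$
We also use $M_t\ge\mu N_t^{2/3}/8$, and $\sum_{s\le t}n_sN_s^{-p}\le\sum_{i=1}^{N_t}i^{-p}$ for $p\ge0$.

**Lemma 1** (fourth moments). *Let $\gamma_t$ be given by (1). Let $(\theta'_t)$ be adapted, with $\theta'_0=\theta_0$ and*
$$\theta'_t=\mathcal P_\Theta\big(\theta'_{t-1}-\gamma_t[\nabla F(\theta'_{t-1})+b_{t-1}+e_t]\big),$$
*where $b_{t-1}$ is $\mathcal F_{t-1}$-measurable and $\mathbb E[e_t\mid\mathcal F_{t-1}]=0$. Suppose that*
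$$\|b_{t-1}\|_4\le BM_t^{-1/2},\qquad \|e_t\|_4\le n_t^{-1/2}\big(B+4C_f\|\theta'_{t-1}-\theta^*\|_4\big).$$
*Then $\|\theta'_t-\theta^*\|_4^2\le C(1+B^2)/M_t$.*

*Proof.* Put $a_t=\|\theta'_t-\theta^*\|_4^2$. By Assumption 1,
$$|\theta-\theta^*-\gamma_t\nabla F(\theta)|^2\le(1-2\mu\gamma_t+L^2\gamma_t^2)|\theta-\theta^*|^2\qquad(\theta\in\Theta).$$
Nonexpansiveness of the projection, Proposition 2 and Young's inequality give
$$\begin{aligned}a_t&\le(1+\mu\gamma_t)(1-2\mu\gamma_t+L^2\gamma_t^2)a_{t-1}+\frac{2\gamma_t}\mu\|b_{t-1}\|_4^2+4\gamma_t^2\|e_t\|_4^2\\ &\le\big(1-\mu\gamma_t+(2L^2+128C_f^2)\gamma_t^2\big)a_{t-1}+(2/\mu+8)B^2\gamma_t/M_t .\end{aligned}$$
Since $\gamma_t\le\gamma_*$, the coefficient of $a_{t-1}$ is at most $1-\mu\gamma_t/2$. Apply Proposition 3. ∎

**Lemma 2** (PSSG and its averages). *For every $D\in(0,1]$, we have $\|\theta_t-\theta^*\|_4^2\le C/M_t$. Moreover, for $t\ge1$,*
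$$\|\bar\theta_t-\theta^*\|_4+\|\bar g_t\|_4\le CN_t^{-1/3},$$
$$\bar g_t=H(\bar\theta_t-\theta^*)+\bar\xi_t+\bar r_t,\qquad \|\bar r_t\|_2\le CN_t^{-2/3}.\tag{8}$$

*Proof.* The first claim is Lemma 1 with $b_t=0$ and $e_t=\xi_t+\zeta_t(\theta_{t-1})$. It implies
$$N_t^{-1}\sum_{s\le t}n_s\|\theta_{s-1}-\theta^*\|_4\le CN_t^{-1/3}.$$
This bounds $\bar\theta_t-\theta^*$ and the contribution of $\nabla F$ to $\bar g_t$. The martingale part of $\bar g_t$ has $L^4$-norm at most $CN_t^{-1/2}$, by Proposition 2.

Finally, $N_t\bar r_t=\sum_{s\le t}n_s[r(\theta_{s-1})+\zeta_s(\theta_{s-1})]$. Assumption 2, (6) and orthogonality of martingale increments give
$$N_t\|\bar r_t\|_2\le C\sum_{s\le t}\gamma_s+C\Big(\sum_{s\le t}\gamma_s\Big)^{1/2}\le CN_t^{1/3}.\qquad∎$$

**Proof of Theorem 2.** Here $D=1$, so $M_t$ is comparable to $N_t^{2/3}$ for $t\ge1$.

*Step 1: linearization.* The direction in CSSG equals $\nabla F(\hat\theta_{t-1})+b_{t-1}+e_t$, with
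$$b_t=\bar g_t-\nabla F(\bar\theta_t),\qquad e_t=\zeta_t(\hat\theta_{t-1})-\zeta_t(\bar\theta_{t-1}).$$
By (6), (7), Lemma 2 and $|b_0|\le LR$, Lemma 1 applies. It gives $\|\hat\theta_t-\theta^*\|_4^2\le C/M_t$.

Put $\hat r_t=\bar r_t-r(\bar\theta_t)+r(\hat\theta_t)$, with $\bar r_0=-H(\theta_0-\theta^*)$. By (8), the same direction equals $H(\hat\theta_{t-1}-\theta^*)+\bar\xi_{t-1}+\hat r_{t-1}+e_t$, and
$$\|\hat r_{t-1}\|_2\le C/M_t,\qquad \|e_t\|_2^2\le C/(n_tM_t).$$
Define $\vartheta_0=\theta_0$ and
$$\vartheta_t=\mathcal P_\Theta\big(\vartheta_{t-1}-\gamma_t[H(\vartheta_{t-1}-\theta^*)+\bar\xi_{t-1}]\big).$$
The operator norm of $I-\gamma_tH$ is at most $1-\mu\gamma_t$. Also, convexity gives
$$\big((1-\mu\gamma_t)u+\gamma_tv\big)^2\le(1-\mu\gamma_t)u^2+\gamma_tv^2/\mu.\tag{9}$$
Since $e_t$ is conditionally centered, it follows that
$$\|\hat\theta_t-\vartheta_t\|_2^2\le(1-\mu\gamma_t)\|\hat\theta_{t-1}-\vartheta_{t-1}\|_2^2+C\gamma_t/M_t^2 .$$
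Proposition 3 yields $\|\hat\theta_t-\vartheta_t\|_2\le C/M_t$.

*Step 2: the target.* Fix $t\ge1$. Let $\theta^\circ$ minimize
$$\tfrac12\langle\theta-\theta^*,H(\theta-\theta^*)\rangle+\langle\bar\xi_t,\theta\rangle$$
over $\Theta$. Put $x=\theta^\circ-\theta^*$ and $u=-H^{-1}\bar\xi_t$, so that $\mathbb E|u|^2=\Lambda/N_t$. The optimality condition tested at $\theta^*$ gives $\langle x,Hx\rangle\le\langle Hx,u\rangle$. Since $(H-\mu I)(LI-H)\succeq0$,
$$2\sqrt{\mu L}\,|x||Hx|\le|Hx|^2+\mu L|x|^2\le(\mu+L)\langle x,Hx\rangle\le(\mu+L)|Hx||u|.$$
Thus $|x|\le\sqrt K|u|$.

If $|u|\le D_\theta$, then $x=u$. For $D_\theta>0$ we therefore also have $|x|\le|u|+\sqrt K|u|^2/D_\theta$. Using (6),
$$\|\theta^\circ-\theta^*\|_2\le\min\Big\{\sqrt{K\Lambda/N_t},\ \sqrt{\Lambda/N_t}+C/(D_\theta N_t)\Big\}.\tag{10}$$

*Step 3: tracking.* For every $\gamma>0$, we have $\theta^\circ=\mathcal P_\Theta(\theta^\circ-\gamma[H(\theta^\circ-\theta^*)+\bar\xi_t])$. Hence, pathwise for $1\le s\le t$,
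$$|\vartheta_s-\theta^\circ|\le(1-\mu\gamma_s)|\vartheta_{s-1}-\theta^\circ|+\gamma_s|\bar\xi_{s-1}-\bar\xi_t|.$$
Put $v_0=2$ and $v_s=1/N_s$ for $s\ge1$. Independence gives $\|\bar\xi_s-\bar\xi_t\|_2^2\le\sigma^2(v_s-v_t)$ for $0\le s\le t$. By (9), the numbers
$$a_s=\Big(\|\vartheta_s-\theta^\circ\|_2^2-\frac{\sigma^2}{\mu^2}(v_s-v_t)\Big)_+$$
satisfy $a_0\le C$ and
$$a_s\le(1-\mu\gamma_s)a_{s-1}+\frac{\sigma^2}{\mu^2}(v_{s-1}-v_s).$$
Assumption 4 gives $N_1\le C_n^2$, and $N_s\le(1+C_n)^2N_{s-1}$ for $s\ge2$. Therefore $v_{s-1}-v_s\le Cn_s/N_s^2\le C\gamma_s/M_s^2$. Proposition 3 now gives $\|\vartheta_t-\theta^\circ\|_2^2=a_t\le C/M_t^2$. Combine this with Step 1 and (10). ∎

**Proof of Theorem 3.** In this proof, put
$$x_t=\tilde\theta_t-\theta^*,\qquad y_t=A_t(z_t-\theta^*),\qquad \omega_t=A_t-A_{t-1},$$
$$g_t=\nabla f_t(\tilde\theta_{t-1}),\qquad e_t=g_t-\nabla F(\tilde\theta_{t-1}).$$
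Then $\omega_t\le n_t/A_t\le C_n$. The recursion and the projection inequality give
$$y_t=y_{t-1}+\omega_t(x_{t-1}-cg_t),\qquad \langle y_t,x_t\rangle\ge A_t|x_t|^2.\tag{11}$$

*Step 1: a preliminary bound.* Let
$$\Phi_t=\max_{x\in\Theta-\theta^*}\big\{\langle y_t,x\rangle-A_t|x|^2/2\big\}.$$
The maximizer is $x_t$, so (11) gives $\Phi_t\ge A_t|x_t|^2/2$. By strong concavity of the function defining $\Phi_{t-1}$,
$$\begin{aligned}\Phi_t&\le\Phi_{t-1}-\frac{A_t}2|x_t-x_{t-1}|^2+\frac{\omega_t}2|x_{t-1}|^2-c\omega_t\langle g_t,x_t\rangle\\ &\le\Phi_{t-1}+\frac{\omega_t}2|x_{t-1}|^2-c\omega_t\langle g_t,x_{t-1}\rangle+\frac{c^2\omega_t^2}{2A_t}|g_t|^2 .\end{aligned}$$
Put $Q_t=\sum_{s\le t}\omega_s|x_{s-1}|^2$ and $\Psi_t=1+\Phi_t+Q_t/2$. Since $c\mu\ge1$, Assumption 1 yields
$$1\le\Psi_t\le\Psi_{t-1}-c\omega_t\langle e_t,x_{t-1}\rangle+\frac{c^2\omega_t^2}{2A_t}|g_t|^2 .$$
Write $\psi_t=\|\Psi_t\|_2$. From $A_t\le(1+C_n)A_{t-1}$, $n_t\le C_nA_t$ and (6), we get
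$$\|x_{t-1}\|_4^2\le C\psi_{t-1}/A_t,\qquad \|e_t\|_4^2+\|g_t\|_4^2\le C\psi_{t-1}/n_t .$$
The variable $\langle e_t,x_{t-1}\rangle$ is orthogonal to $\Psi_{t-1}$. Therefore
$$\psi_t\le\Big(1+\frac{C\omega_t^2}{n_tA_t}\Big)\psi_{t-1}\le(1+Cn_tA_t^{-3})\psi_{t-1}.$$
Since $\sum_tn_tA_t^{-3}\le\sum_ii^{-3/2}$, we conclude that
$$\|Q_t\|_2\le C,\qquad \|x_{t-1}\|_4^2\le C/A_t,\qquad \|e_t\|_4^2\le C/n_t.\tag{12}$$

*Step 2: the sharp constant.* Let $G=cH-I$, whose spectrum lies in $[\mu/L,L/\mu]$, and put $|v|_*^2=\langle v,G^{-1}v\rangle$. For $\lambda\in[\mu,L]$ we have $\lambda^{-1}(c-\lambda^{-1})\ge1/(\mu L)$. Hence $c^2G^{-1}\preceq4KH^{-2}$, and so $c^2\mathbb E|\xi_s|_*^2\le4K\Lambda/n_s$.

Fix $t\ge1$. Put $\ell=\log(1+N_t)$ and $Z=\sum_{s\le t}\omega_s^2|x_{s-1}-cg_s|_*^2$. By (6) and (12),
$$\mathbb E|x_{s-1}-cg_s|_*^2\le C\,\mathbb E|x_{s-1}|^2+\frac{4K\Lambda+CA_s^{-1/2}}{n_s}.$$
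Moreover,
$$\frac{4\omega_s^2}{n_s}=4\,\frac{A_s-A_{s-1}}{A_s+A_{s-1}}\le2\log\frac{A_s}{A_{s-1}} .$$
Using $\omega_s\le C_n$, $\mathbb EQ_t\le C$ and $\sum_sn_sA_s^{-5/2}\le C$, we obtain $\mathbb EZ\le K\Lambda\ell+C$.

Next, $y_s-y_{s-1}=-\omega_s\big(Gx_{s-1}+c\,r(\tilde\theta_{s-1})+ce_s\big)$. Expand $|y_s|_*^2$, and use (11), Assumption 2 and $2\omega_sA_{s-1}=n_s-\omega_s^2$. With $Y=\max_{s\le t}|y_s|_*$, this gives, for all $i\le t$,
$$|y_i|_*^2+\sum_{s\le i}n_s|x_{s-1}|^2\le|y_0|_*^2+C_nQ_t+CQ_tY+Z+\mathcal M_i,\tag{13}$$
where $\mathcal M_i=-2c\sum_{s\le i}\omega_s\langle G^{-1}y_{s-1},e_s\rangle$ is a martingale.

Davis's inequality [3] bounds $\mathbb E\max_i|\mathcal M_i|$ by a universal constant times the expected square root of the sum of squared increments. Thus
$$\mathbb E\max_{i\le t}|\mathcal M_i|\le C\|Y\|_2\Big(\sum_{s\le t}\omega_s^2\,\mathbb E|e_s|^2\Big)^{1/2}\le C\|Y\|_2\sqrt\ell .$$
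Taking the maximum in (13) and using $\ell\ge\log2$ gives $\|Y\|_2^2\le C\ell+C\sqrt\ell\,\|Y\|_2$. As $\|Y\|_2$ is finite, $\|Y\|_2\le C\sqrt\ell$. Finally, take expectations in (13) with $i=t$, and use $\mathbb E[Q_tY]\le\|Q_t\|_2\|Y\|_2$. ∎

**Proof of Corollary 1.** The upper bounds are Theorems 2 and 3. For the lower bounds, apply Theorem 1 to $\Theta=\mathbb R^k\times\{0\}\subset\mathbb R^{2k}$, with $D=0$. For the cumulative error, sum (2) and use
$$\sum_{s\le t}\frac{n_s}{N_{s-1}+b}\ge\log(1+N_t/b),\qquad b=K\Lambda/R^2 .$$
In both cases, let $k\to\infty$ and $\varepsilon\to0$, and then let $t\to\infty$. ∎

### A.3. Proofs for Section 4.3

**Proof of Theorem 4.** By (8), it suffices to show that $\|N_t\bar g_t\|_2\le C(N_t/D)^{1/3}$. Put $x_s=\theta_s-\theta^*$, $g_s=\nabla f_s(\theta_{s-1})$ and $e_s=g_s-\nabla F(\theta_{s-1})$. Lemma 2, (6) and (7) give
$$\|x_{s-1}\|_4^2\le C/M_s,\qquad \|e_s\|_4^2+\|g_s\|_4^2\le C/n_s.\tag{14}$$

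*Early rounds.* Let $t_0$ be the largest $s\in\{0,\dots,t\}$ with $N_s\le D^{-2}$. For $s\le t_0$ we have $M_s\ge\mu N_s/8$. Bounding the drift and the martingale separately gives
$$\Big\|\sum_{s\le t_0}n_sg_s\Big\|_2\le C\sqrt{N_{t_0}}\le C\min\{\sqrt{N_t},1/D\}\le C(N_t/D)^{1/3}.$$
We may now assume that $t_0<t$, so that $N_tD^2>1$. All remaining sums run over $t_0<s\le t$.

*Later rounds.* Let $\Omega_s=\theta_{s-1}-\gamma_sg_s-\theta_s$, so that $n_sg_s=M_s(x_{s-1}-x_s)-M_s\Omega_s$. Summation by parts gives
$$\Big\|\sum M_s(x_{s-1}-x_s)\Big\|_2\le C\sqrt{M_t}+C\sum\frac{M_s-M_{s-1}}{\sqrt{M_s}}\le C\sqrt{M_t}\le C(N_t/D)^{1/3}.$$

The vector $\Omega_s$ is an outer normal to $\Theta$ at $\theta_s$, and $\Theta$ contains the ball of radius $D$ about $\theta^*$. Hence $\langle\Omega_s,x_s\rangle\ge D|\Omega_s|$, and
$$2D|\Omega_s|\le|x_{s-1}-\gamma_sg_s|^2-|x_s|^2 .$$
Multiply by $M_s$, and use Assumption 1 and (7):
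$$2DM_s|\Omega_s|\le M_{s-1}|x_{s-1}|^2-M_s|x_s|^2-2n_s\langle e_s,x_{s-1}\rangle+n_s\gamma_s|g_s|^2 .$$
Let $\Gamma=\sum\gamma_s$. By (1), $\Gamma\le C(N_tD^2)^{1/3}$. Summing the last display and applying (14) gives
$$\Big\|\sum M_s|\Omega_s|\Big\|_2\le\frac CD\big(1+\sqrt\Gamma+\Gamma\big)\le C(N_t/D)^{1/3}.\qquad∎$$

**Proof of Corollary 2.** The first implication follows from Theorem 4.

For the second, take $\theta_0=0$ and
$$\Theta=\{(x,y)\in\mathbb R^k\times\mathbb R^k:|x|\le R+D_t,\ |y|\le D_t\}.$$
This set is $(k,R,D_t)$-flat, and every problem of Theorem 1 has $D_\theta=D_t$. Apply (2), with $h_t\to0$ and $\varepsilon\to0$.

For the last claim, take $D_t=N_t^{-1/2}/\log(e+N_t)$. If $\alpha<1/3$, then $D_t^{-\alpha}N_t^{-2/3}=o(N_t^{-1/2})$. The modified bound would give $\limsup_tN_t\mathcal R_t(D_t)\le\Lambda<K\Lambda$, contradicting the second implication. ∎

## Appendix B. Technical propositions

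The first proposition is a standard property of Haar measure. Its one-sided form is [5, Theorem 3.1].

**Proposition 1.** *Let $U$ be Haar distributed on $O(k)$. At each step, reveal one of the following: a variable independent of $U$ and the past, a vector $Ux$, or a vector $U^\top q$. Here $x$ and $q$ are measurable functions of the past. Let $S$ be the span of the vectors $Ux$ and $q$ used so far. Conditionally on the past, $U^\top$ is known on $S$, and its restriction to $S^\perp$ is uniform among the isometries onto $(U^\top S)^\perp$.*

*Proof.* We argue by induction on the steps. Independent variables do not change the conditional law.

Let $Q$ be a uniform isometry between two spaces and let $e$ be a fixed unit vector. Then $Qe$ is uniform on the sphere. Given $Qe$, the restriction of $Q$ to $e^\perp$ is uniform among the isometries onto $(Qe)^\perp$, by invariance under the orthogonal maps fixing $e$.

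Apply this to the unknown block of $U^\top$, or to its inverse. Take for $e$ the direction of the component of $q$ in $S^\perp$, or of $x$ in $(U^\top S)^\perp$. If that component vanishes, nothing new is revealed. ∎

**Proposition 2.** *If $X,Y\in L^4$ and $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_4^2\le\|X\|_4^2+4\|Y\|_4^2$.*

*Proof.* Expand $|X+Y|^4$. The term $4|X|^2\langle X,Y\rangle$ has mean zero, and $4|X||Y|^3\le2|X|^2|Y|^2+2|Y|^4$. Thus
$$\mathbb E|X+Y|^4\le\mathbb E\big[|X|^4+8|X|^2|Y|^2+3|Y|^4\big]\le\big(\|X\|_4^2+4\|Y\|_4^2\big)^2.\qquad∎$$

**Proposition 3.** *Let $\gamma_t$ and $M_t$ be given by (1), and let $0\le p\le2$. If $a_t\ge0$ and $a_t\le(1-\mu\gamma_t/2)a_{t-1}+B\gamma_tM_t^{-p}$, then*
$$a_t\le\max\{a_0M_0^p,\ 4B/\mu\}\,M_t^{-p}.$$

*Proof.* By (7), $(M_{t-1}/M_t)^p\ge1-\mu\gamma_t/4$. Also $1-\mu\gamma_t/2\le(1-\mu\gamma_t/4)^2$. Hence
$$a_tM_t^p\le(1-\mu\gamma_t/4)\,a_{t-1}M_{t-1}^p+B\gamma_t,$$
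and the claim follows by induction. ∎
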